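# Existence Thresholds for Multicategory Generalized Distance Weighted Discrimination in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multicategory generalized distance weighted discrimination (MgDWD) is usually fitted with a penalty. We ask how many observations are needed before the loss alone determines a finite estimator. For two categories with random labels, Cover's theorem gives the answer $2p$ for every continuous distribution of $p$ covariates. We show that this independence of the distribution fails for every number of categories $K\ge3$. No distribution has a threshold below $2(K-1)p$. For fixed $K$, every angularly symmetric distribution attains this value, without moment assumptions, and we also find its threshold when $K$ grows at an arbitrary rate. For independent, highly dispersed log-normal covariates, the probability of existence follows a coupon collector law, and the threshold is $K(1+1/2+\cdots+1/(K-1))(p+1)$. We also locate the threshold for Gaussian mixtures. Equivalently, these are sharp thresholds for a random partition to be a Tverberg partition.

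**Keywords:** high dimension; multicategory classification; DWD; phase transition; Tverberg partition; coupon collector

## 1. Introduction

Linear classifiers are often trained on data with nearly as many variables as observations, or more. Distance weighted discrimination (DWD) was designed for this setting (see [1,2]). A multicategory version was proposed in [3], and Su et al. [4] studied its linear form with a sparse group lasso penalty. This loss rewards a large score for the observed category and couples the $K$ categories only through a sum-to-zero constraint.

Reference [4] analyzes the population minimizer and the penalized sample minimizer. It does not ask when the unpenalized sample minimizer exists. The answer decides whether a selected model can be refitted, and whether the solution path stays bounded as the penalty vanishes.

For $K=2$, this is a question about linear separability. With random labels, Cover [5] found the threshold $N=2p$ for every design in general position; see also [6]. Extensions to Gaussian designs with signal appear in [7,8].

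For $K\ge3$, the relevant condition is that the $K$ class convex hulls have a common point, that is, that the labels form a Tverberg partition [9]. Soberón [10] studied random Tverberg partitions through the tensor construction of Sarkaria [11]. Recent sufficient sample sizes for arbitrary point sets are $O(K^2p\log K)$ for a uniformly random partition [12] and $O(Kp\log p)$ for a randomized algorithm [13].

The closest work is that of De Loera and Hogan [14], who sought a multicategory version of Cover's theorem for distributions balanced about a point. Their sufficient condition places that point in every hull. For fixed $K$ this requires $2Kp$ observations, and they give no matching necessary condition. For fixed $p$ and independent labels, their sufficient sample size has order $K\log K\log\log K$.

This paper makes three contributions. First, we determine the sharp threshold in the balanced setting of [14], with independent labels, in every regime of $K$ and $p$. It is $2(K-1)p$ for fixed $K$ and $2K\log K$ for fixed $p$. Second, we derive a finite-sample law for log-normal covariates, which shows that no distribution-free threshold exists when $K\ge3$. Third, we find the threshold for Gaussian mixtures, with an explicit formula for the simulation model of [4]. We do not determine the largest possible threshold for fixed $K\ge3$.

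Section 2.1 gives the geometric criterion and a universal lower bound. Sections 2.2–2.4 treat symmetric, log-normal and Gaussian mixture designs. Section 3 evaluates the thresholds. All proofs are in Appendix A.

## 2. Methodology

### 2.1. Model Setup

Let $\{(y_i,X_i)\}_{i=1}^N$ be i.i.d., with $y_i\in\{1,\dots,K\}$, $X_i\in\mathbb R^p$, $K\ge2$ and $p\ge1$. Write $Z_i=(1,X_i^\top)^\top$, $\theta_k=(a_k,b_k^\top)^\top$ and $\vartheta=\mathrm{vec}(\theta_1,\dots,\theta_K)$. The parameter space $\mathscr C=\{\vartheta:\sum_k\theta_k=0\}$ has dimension $(K-1)(p+1)$. For $q>0$ and $Q=q/(q+1)$, the empirical MgDWD loss is

$$
L(\vartheta)=\frac1N\sum_{i=1}^N\phi_q(Z_i^\top\theta_{y_i}),\qquad
\phi_q(u)=\begin{cases}1-u,&u\le Q,\\(1-Q)(Q/u)^q,&u>Q.\end{cases}
$$

We call $Z_i^\top\theta_{y_i}$ the margin of observation $i$. We say that *the estimator exists* if the minimizers of $L$ on $\mathscr C$ form a nonempty bounded set, and denote this event by $\mathcal E_N$. Let $\mathcal H_k=\mathrm{conv}\{X_i:y_i=k\}$. We use the following conditions.

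(C1) The distribution of $X$ given $y=k$ has a density for each $k$.

(C2) The label $y$ is uniform and independent of $X$.

**Lemma 1.** *For every $q>0$:*

*(a) The estimator exists if and only if no nonzero $\vartheta\in\mathscr C$ has all margins nonnegative.*

*(b) The following are equivalent: $\inf_{\mathscr C}L=0$; some $\vartheta\in\mathscr C$ has all margins positive; $\bigcap_k\mathcal H_k=\varnothing$.*

*(c) Under (C1), almost surely, the estimator exists if and only if $\bigcap_k\mathcal H_k\ne\varnothing$.*

In case (b), the loss of the penalized estimator tends to zero with the penalty, so its norm diverges.

By (a), $\Pr(\mathcal E_N)$ is nondecreasing in $N$. Along a sequence of models, we call $N^*$ the *threshold* if $\Pr(\mathcal E_N)\to0$ whenever $\limsup N/N^*<1$ and $\Pr(\mathcal E_N)\to1$ whenever $\liminf N/N^*>1$.

Our baseline follows by combining Sarkaria's construction with an inequality of Wagner and Welzl [15].

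**Theorem 1.** *For every joint distribution of $(y,X)$,*

$$
\Pr(\mathcal E_N)\le\Pr\{\mathrm{Bin}(N-1,1/2)\ge(K-1)(p+1)\}.
$$

### 2.2. Symmetric Covariates

We next assume the following.

(C3) For some $x_0$, the direction $(X-x_0)/\|X-x_0\|_2$ has the same distribution as its negative.

Let $I(x)=x-1-\log x$. For $t\ge0$, let $\xi(t)\ge1$ solve $I(\xi(t))=t$.

**Theorem 2.** *Suppose that (C1)–(C3) hold. Along any sequence of models with $K+p\to\infty$, the threshold is*

$$
N^*=2(K-1)\,p\;\xi\!\left(\frac{\log K}{p}\right).\tag{1}
$$

*Moreover, with $d=(K-1)p$, every $N\ge2d$ satisfies*

$$
1-\Pr(\mathcal E_N)\le2K^2\exp\left\{-2^{1-K}\,d\,I\!\left(\frac N{2d}\right)\right\}.\tag{2}
$$

Thus $N^*\sim2(K-1)p$ when $\log K=o(p)$, and $N^*\sim2K\log K$ when $p=o(\log K)$. For fixed $K$, Theorem 1 and (2) confine the transition to a window of order $\sqrt p$, uniformly over all designs satisfying the conditions.

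**Remark 1.** *Condition (C3) allows arbitrary dependence and arbitrarily heavy tails. For distributions with a density, it is equivalent to the balance condition of [14]; see [16].*

*For Gaussian covariates without intercepts, the constant $2(K-1)$ is what the kinematic theory of randomly rotated cones predicts [17]. The difficulty here is that intercepts destroy sign symmetry, and the design need not have any rotation invariance. We remove the intercepts one at a time with the Harris inequality.*

### 2.3. Log-Normal Covariates

Let $\tau_0,\dots,\tau_p$ be independent copies of the number of uniform draws needed to see all $K$ labels. Put

$$
S=\sum_{j=0}^p(\tau_j-1),\qquad \mathbb ES=(p+1)KH_{K-1},\qquad H_n=\sum_{l=1}^n\frac1l .
$$

**Theorem 3.** *Suppose that (C2) holds and that the coordinates of $X$ are independent, with logarithms distributed as $\mathcal N(0,\sigma^2)$. Then for all $N$, $K$ and $p$,*

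$$
\big|\Pr(\mathcal E_N)-\Pr(S<N)\big|\le\frac{Np(p+1)\log(Kp)}{\sigma}.\tag{3}
$$

*In particular, if $K+p\to\infty$ and $\sigma/\{Kp^3\log^2(Kp)\}\to\infty$, the threshold is*

$$
N^*=KH_{K-1}(p+1).\tag{4}
$$

For $K=2$, the probability $\Pr(S<N)$ is exactly Cover's formula. For every $K\ge3$ we have $KH_{K-1}>2(K-1)$, and the ratio of these constants grows like $\frac12\log K$. Hence the threshold is distribution-free if and only if $K=2$.

When there are many categories, no design does worse than (4).

**Proposition 1.** *Under (C1) and (C2), suppose that $K\to\infty$ and $p\log\log K=o(\log K)$. If $\liminf N/\{KH_{K-1}(p+1)\}>1$, then $\Pr(\mathcal E_N)\to1$.*

**Remark 2.** *At $N=(K-1)(p+1)+1$, the probability $\Pr(S<N)$ corresponds to $((K-1)!)^p$ unordered partitions. This is the number in Sierksma's conjecture; see [18] for recent progress. Gaubert and Meunier [19] proved that lower bound in max-plus convexity. Bukh, Loh and Nivasch [20] showed that stretched grids attain it, and their description of the stretched diagonal suggests the law of $S$.*

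*Our proof counts the Tverberg labelings for every $N$ and every generic matrix of exponents, when $\sigma$ is large. We make no claim that the required size of $\sigma$ is optimal.*

### 2.4. Gaussian Mixtures

We now allow the labels to carry information.

(C4) The number $K$ and the probabilities $\pi_k=\Pr(y=k)>0$ are fixed. After an invertible affine transformation, $X$ given $y=k$ is $\mathcal N((\mu_k,0),\mathbf I_p)$, where $\mu_1,\dots,\mu_K\in\mathbb R^s$ are fixed.

For standard normal $\zeta$, let $\psi(r,t)=\{\mathbb E(r\zeta-t)_+^2\}^{1/2}$. Consider families $(a_k,w_k,u_k)\in\mathbb R\times\mathbb R^s\times\mathbb R^K$, $k=1,\dots,K$, that sum to zero over $k$. Define $\gamma^*$ as the supremum of those $\gamma$ for which some nonzero family satisfies

$$
u_{kk}\ge\sqrt{\gamma\pi_k}\;\psi\Big(\sqrt{\|w_k\|_2^2+\|u_k\|_2^2},\ a_k+w_k^\top\mu_k\Big),\qquad k=1,\dots,K.\tag{5}
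$$

**Theorem 4.** *Under (C4), the threshold as $p\to\infty$ is $\gamma^*p$. If $\pi_k=1/K$, $\sum_k\mu_k=0$ and $\|\mu_k\|_2=R$ for all $k$, then*

$$
\gamma^*=(K-1)\max_{0\le\rho\le1}\frac{1-\rho^2}{\mathbb E(\zeta-\rho R)_+^2}.\tag{6}
$$

Formula (6) depends on the means only through their distance from the centroid. Their pairwise distances play no further role.

## 3. Numerical Analysis

Table 1 evaluates the formulas above. No simulation is involved.

**Table 1.** Limiting thresholds $N^*/p$ for fixed $K$.

| Design | $K=2$ | $K=3$ | $K=4$ | $K=5$ | $K=11$ |
|---|---|---|---|---|---|
| Symmetric, random labels | 2 | 4 | 6 | 8 | 20 |
| Log-normal as in (4), random labels | 2 | 4.5 | 7.33 | 10.42 | 32.22 |
| Gaussian mixture (6), $R=2$ | 20.7 | 41.4 | 62.2 | 82.9 | 207 |

The simulations in [4] use equally spaced means on a circle of radius 2, so the last row applies. Their largest ratios $N/p$ are 20 for $K=5$ and 44 for $K=11$, both far below the threshold.

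The HIV analysis in [4] has $N=40$ and $K=4$. Existence requires $N>(K-1)(p+1)$, so the unpenalized estimator does not exist for any model with 13 or more markers. This includes a refit on the 22 selected markers.

## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 1

**Proof.** Let $e_k$ be the $k$-th unit vector of $\mathbb R^K$. Following [11], set

$$
V_i=(e_{y_i}-K^{-1}\mathbf 1_K)\otimes Z_i\in\mathscr C .
$$

The $i$-th margin is $\langle V_i,\vartheta\rangle$.

(a) The loss does not increase along a direction with nonnegative margins, so such a direction rules out a nonempty bounded set of minimizers. If there is no such direction, compactness gives $\max_i\{-\langle V_i,\vartheta\rangle\}\ge c\|\vartheta\|_2$ for some $c>0$. Since $\phi_q(u)\ge(-u)_+$, the loss is then coercive.

(b) The first equivalence holds because $\phi_q\ge1$ on $(-\infty,0]$ and $\phi_q(u)\to0$ as $u\to\infty$. Positive margins are impossible exactly when $\sum_i\lambda_iV_i=0$ for some nonzero $\lambda\ge0$. This equation says that $\sum_{i:y_i=k}\lambda_iZ_i$ does not depend on $k$. After division by the first coordinate, it says that the hulls have a common point.

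(c) Fix the labels. It suffices to show that the configurations having both a common point $c$ and a nonzero $\vartheta$ with nonnegative margins form a null set. We may assume that every class is nonempty.

For any configuration, the set

$$
T=\Big\{(t_1,\dots,t_K):\bigcap_k(\mathcal H_k+t_k)\ne\varnothing\Big\}
$$

is convex. Suppose that $c$ and $\vartheta$ exist. The numbers $a_k+b_k^\top c$ are nonnegative and sum to zero, so all vanish. Hence some $b_k\ne0$.

If $t\in T$ has common point $c'$, summing the inequalities $a_k+b_k^\top(c'-t_k)\ge0$ gives $\sum_kb_k^\top t_k\le0$. Thus $0\in\partial T$. Consequently, the exceptional classwise translates of any configuration lie in the boundary of a convex set. Fubini's theorem completes the proof. □

### Appendix A.2. Proof of Theorem 1

**Proof.** Wagner and Welzl [15] proved that the convex hull of $N$ i.i.d. vectors with a density in $\mathbb R^M$ contains the origin with probability at most $\Pr\{\mathrm{Bin}(N-1,1/2)\ge M\}$.

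By Lemma 1(a), $\mathcal E_N$ is the event that the origin is interior to $\mathrm{conv}\{V_i\}$ in $\mathscr C$. This condition is open. Add independent Gaussian noise in $\mathscr C$ to each $V_i$, apply their bound, and let the variance tend to zero using Fatou's lemma. □

### Appendix A.3. Proof of Theorem 2

We use the following classical result [5,6]. Let $v_1,\dots,v_n$ lie in a $d$-dimensional space, and let the $\varepsilon_i$ be independent uniform signs. Then

$$
\Pr\{\exists c:\ \varepsilon_i\langle v_i,c\rangle>0\ \text{for all } i\}\le\Pr\{\mathrm{Bin}(n-1,1/2)<d\},\tag{A1}
$$

with equality for vectors in linear general position. The right side lies between $\Pr\{\mathrm{Bin}(n,1/2)<d\}$ and $\Pr\{\mathrm{Bin}(n,1/2)\le d\}$. Chernoff's bound and Stirling's formula give, for $x\ge1$,

$$
\frac{e^{-dI(x)}}{e\,x\sqrt d}\le\Pr\{\mathrm{Poi}(xd)=d-1\}\le\Pr\{\mathrm{Poi}(xd)\le d\}\le e^{-dI(x)}.\tag{A2}
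$$

Write $\Pr^\circ$ for probability when the sample size is $\mathrm{Poi}(N)$. This distribution has median $N$. By monotonicity, the fixed-size probabilities of existence and of nonexistence are each at most twice their Poisson counterparts.

**Lemma A1.** *For $0\le j\le K-1$, let $F_j$ be the event that some $\vartheta\in\mathscr C$ with $a_1=\dots=a_j=0$ has all margins positive. Under (C2),*

$$
\Pr{}^\circ(F_0)\le K^2\Pr{}^\circ(F_{K-1})^{2^{1-K}}.
$$

**Proof.** Fix $j\le K-2$. Define $F_j^\pm$ by adding the requirement $\pm a_{j+1}\ge0$ to the definition of $F_j$. The intercepts $a_{j+1},\dots,a_K$ sum to zero, so one is nonnegative and one is nonpositive. Symmetry among these labels gives $\Pr^\circ(F_j^\pm)\ge\Pr^\circ(F_j)/K$.

A convex combination of solutions is a solution, so $F_j^+\cap F_j^-\subset F_{j+1}$. Both events are preserved when observations are deleted. The Harris inequality states that two decreasing events of a Poisson process are nonnegatively correlated [21, Theorem 20.4]. Therefore

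$$
\frac{\Pr^\circ(F_{j+1})}{K^2}\ge\left\{\frac{\Pr^\circ(F_j)}{K^2}\right\}^2 .
$$

Iteration proves the lemma. □

**Proof of Theorem 2.** Translate so that $x_0=0$. In $F_{K-1}$ all intercepts vanish. This event therefore asks for a linear functional that is positive on the vectors

$$
(e_{y_i}-K^{-1}\mathbf 1_K)\otimes X_i/\|X_i\|_2 .
$$

These vectors are symmetrically distributed in a space of dimension $d=(K-1)p$. By (A1) and (A2), $\Pr^\circ(F_{K-1})\le e^{-dI(N/(2d))}$. Lemmas 1 and A1 now give (2).

For (1), write $\xi=\xi(\log K/p)$ and fix $0<\epsilon<1$. We may argue along subsequences. Under $\Pr^\circ$, the classes are independent Poisson samples of mean size $n=N/K$. Let $\beta=\Pr^\circ(0\notin\mathcal H_1)$. The equality case of (A1) gives

$$
\Pr\{\mathrm{Poi}(n/2)<p\}\le\beta\le\Pr\{\mathrm{Poi}(n/2)\le p\}.
$$

*Suppose that $N\ge(1+\epsilon)N^*$.* If $K$ is constant, use (2). If $K\to\infty$, then eventually $n/(2p)\ge(1+\epsilon/2)\xi$. Since $I$ is convex with $I(1)=0$, we get $I(n/(2p))\ge(1+\epsilon/2)I(\xi)$. Hence $K\beta\le K^{-\epsilon/2}$, and all hulls contain the origin with probability tending to one.

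*Suppose that $N\le(1-\epsilon)N^*$.* If $\log K/p\to0$, then $\xi\to1$ and Theorem 1 applies. Otherwise we may assume that $p=O(\log K)$ and $K\to\infty$. Put $x=\max\{1,(1-\epsilon)\xi\}$. Then $n/2\le xp$, $I(x)\le(1-\epsilon)I(\xi)$ and $x\le2+2\log K$. By (A2),

$$
K\beta\ge\frac{K^\epsilon}{e\,x\sqrt p}\ge K^{\epsilon/2}
$$

eventually. The number $B$ of hulls missing the origin therefore satisfies $B/p\to\infty$ in probability.

A common point of the hulls would be a nonzero vector in the cone generated by each of these $B$ classes. This last event depends only on the directions of the observations. For each such class, choose a functional $v_k$ that is positive on its directions. Now multiply all directions in class $k$ by an independent sign $\varepsilon_k$. This preserves their joint distribution and the set of classes missing the origin.

After these sign changes, a nonzero vector $c$ in all $B$ cones satisfies $\varepsilon_k\langle v_k,c\rangle>0$ for each of them. By (A1), this has conditional probability at most $\Pr\{\mathrm{Bin}(B,1/2)\le p\}$, which tends to zero. □

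### Appendix A.4. Proof of Theorem 3

Write $Z_{ij}=e^{\sigma W_{ij}}$ for rows $i=1,\dots,N$ and columns $j=0,\dots,p$. Thus $W_{i0}=0$, and the other entries are independent standard normal variables. Almost surely $W$ is *generic*: its alternating sum around every cycle of the complete row–column graph is nonzero. Fix such a $W$.

Restrict attention to columns $0,\dots,r$. For a price vector $m\in\mathbb R^{r+1}$, define the slacks

$$
s_{ij}(m)=\max_{l\le r}(W_{il}-m_l)-(W_{ij}-m_j).
$$

Let $G(m)$ be the bipartite graph of pairs with zero slack. By genericity it is a forest. Such graphs, and the correspondence between their spanning trees and degree sequences, are familiar from tropical convexity and triangulations of products of simplices [22,23]. We prove the facts that we need.

A set of rows is *deficient* if it misses a label. An assignment $\alpha$ of rows to columns is *$\eta$-valid* if every $\alpha^{-1}(j)$ is deficient and some $m'$ satisfies $s_{i,\alpha(i)}(m')\le\eta$ for all $i$.

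**Lemma A2.** *Let $\eta\ge0$. Suppose that every column is adjacent in $G(m)$ to rows of all $K$ labels, and that every positive slack exceeds $(p+1)\eta$. Then no assignment is $\eta$-valid.*

**Proof.** Suppose that $\alpha$ is $\eta$-valid with prices $m'$, and put $x_j=m_j-m_j'$. Order the columns by decreasing $x_j$. Let $A$ be the initial segment ending at the first gap greater than $\eta$, or all columns if there is no such gap. The values of $x$ on $A$ differ by at most $p\eta$.

Let $J$ be the set of rows adjacent to $A$. If $i\in J$ is adjacent to $j\in A$, validity gives

$$
0\le s_{i,\alpha(i)}(m)\le x_{\alpha(i)}-x_j+\eta .
$$

It follows first that $\alpha(i)\in A$, and then that $(i,\alpha(i))$ is an edge of $G(m)$.

These assignments account for $|J|$ edges on $A\cup J$. Each $j\in A$ has a further edge, to a row whose label is missing from $\alpha^{-1}(j)$. This gives $|A|+|J|$ edges in a forest on $|A|+|J|$ vertices, a contradiction. □

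Suppose that $m_r=0$ and that $G(m)$ is a spanning tree. Root it at column $r$, and let $\ell_j$ be the number of children of column $j$. We call $(r,\ell)$ its *type*. Here $\sum_j\ell_j=N$ and $\ell_r\ge1$.

The tree is *saturated* if the children of each non-root column carry exactly the $K-1$ labels other than the label of its parent row. A saturated tree is a *separation certificate* if the children of the root are deficient. It is an *overlap certificate* if they are not deficient and $r=p$.

**Lemma A3.** *There is at most one tree of each type, and its prices are unique.*

**Proof.** Let $G(m)$ and $G(m')$ have the same type. Assign each row to its parent in each tree. Both assignments maximize $\sum_iW_{i,\alpha(i)}$ among assignments with column loads $\ell$. Hence both use only edges of $G(m)$. Their symmetric difference has even degrees and lies in a forest, so they coincide.

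If row $i$ has parent $l$ and child $j$ in $G(m)$, then

$$
m_j-m_l=W_{ij}-W_{il}\le m_j'-m_l' .
$$

Induction from the root gives $m\le m'$. The reverse inequality follows by symmetry. □

**Lemma A4.** *Every labeling has a certificate.*

**Proof.** Suppose that columns $0,\dots,r-1$ admit no $0$-valid assignment, as is the case for $r=0$. We construct a saturated tree rooted at $r$.

Call an assignment *admissible* for $m$ if it uses only edges of $G(m)$ and gives a deficient set to each column $j<r$. The vectors with $m_r=0$ that have an admissible assignment form a closed set. This set is nonempty, since large prices send every row to $r$. It is also bounded below: some row $i$ must go to $r$, and then $m_j\ge W_{ij}-W_{ir}$ for every $j$. Choose $m$ minimizing $\sum_jm_j$ on this set.

Minimality has the following consequence.

$(*)$ There is no nonempty set $A$ of non-root columns for which an admissible assignment sends every row adjacent to $A$ into $A$.

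Indeed, the prices on such a set could all be lowered slightly while keeping the assignment admissible.

A component without the root would violate $(*)$, so $G(m)$ is a spanning tree. Apply $(*)$ to a non-root column $j$ together with its descendant columns. It shows that the parent row of $j$ cannot be assigned to $j$. Hence every row is assigned to its parent. If $j$ remained deficient after receiving its parent row, that reassignment would also violate $(*)$. Thus the tree is saturated.

If the root is deficient or $r=p$, we have a certificate. Otherwise Lemma A2 with $\eta=0$ shows that columns $0,\dots,r$ admit no $0$-valid assignment, and we continue with $r+1$. □

**Lemma A5.** *Every labeling has exactly one certificate. Under uniform labels, the distribution of its type does not depend on $W$, and it is an overlap certificate with probability $\Pr(S<N)$.*

**Proof.** Fix a tree of type $(r,\ell)$ and reveal the labels from the root downward. Whatever the label of its parent row, a non-root column $j$ meets the saturation requirement with probability $\Pr(\tau_j-1=\ell_j)$. The tree is therefore a separation certificate with probability

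$$
\Pr(\tau_r>\ell_r)\prod_{j<r}\Pr(\tau_j-1=\ell_j).\tag{A3}
$$

If $r=p$, it is an overlap certificate with probability

$$
\Pr(\tau_p\le\ell_p)\prod_{j<p}\Pr(\tau_j-1=\ell_j).\tag{A4}
$$

Put $S_r=\sum_{j<r}(\tau_j-1)$. Summing (A3) over all load vectors with total $N$ and $\ell_r\ge1$ gives $\Pr(S_r<N\le S_{r+1})$. Summing (A4) gives $\Pr(S<N)$. Together, these probabilities add up to one.

By Lemma A3, the expected number of certificates is thus at most one. By Lemma A4, there is always at least one. Hence there is exactly one, and every type with positive weight in (A3) or (A4) is realized. These weights give the distribution of the certificate. □

**Proof of Theorem 3.** Set $\eta=\log(Kp)/\sigma$ and $\Delta=(p+1)\eta$. Call a tree *stable* if all its positive slacks exceed $\Delta$.

*Step 1: the certificate is stable with probability at least $1-Np\Delta$.* We use the argument of the isolation lemma [24]. Fix a type and a pair $(i,j)$ with $j\ge1$, and condition on all entries except $W_{ij}$.

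Suppose that two generic values of $W_{ij}$ give trees of this type that omit $(i,j)$. Lowering $W_{ij}$ to a generic value below both preserves both trees and their prices. By Lemma A3, they coincide. Whenever $(i,j)$ is omitted, its slack is therefore a fixed number minus $W_{ij}$. It lies in $(0,\Delta]$ with probability at most $\Delta/\sqrt{2\pi}$.

For $j=0$, lowering $W_{i0}$ has the same effect on slacks as raising all other entries of row $i$ equally. We condition on the centered row and vary its mean, which is $\mathcal N(0,1/p)$. This gives the bound $\Delta\sqrt{p/(2\pi)}$.

Summing over pairs, each type has an unstable tree with probability at most $Np\Delta$. By Lemma A5 the type of the certificate is independent of $W$, so the same bound holds for the certificate.

*Step 2: a stable separation certificate gives positive margins.* Let $\delta_j\le p$ be the number of column ancestors of $j$, and put $v_{ij}=W_{ij}-m_j-\eta\delta_j$. If $l$ is the parent of row $i$, then $v_{il}\ge v_{ij}+\eta$ for every other $j\le r$. For children of $i$ this follows from the definition of $\delta$, and for the remaining columns it follows from stability.

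Choose a label $\kappa_j$ missing among the children of $j$. Define the $j$-th coordinate of $\theta_k$ by

$$
\theta_{jk}=e^{-\sigma(m_j+\eta\delta_j)}\big(1-K\,\mathbb 1\{k=\kappa_j\}\big)\quad(j\le r),\qquad\theta_{jk}=0\quad(j>r).
$$

Then $\vartheta\in\mathscr C$, and the margin of row $i$ is at least

$$
e^{\sigma v_{il}}\{1-p(K-1)e^{-\sigma\eta}\}>0 .
$$

*Step 3: a stable overlap certificate excludes positive margins.* Suppose that all margins are positive. After a perturbation within $\mathscr C$, we may define $m_j'$ by $e^{-\sigma m_j'}=\max_k|\theta_{jk}|>0$. Let $\kappa_j$ minimize $\theta_{jk}$. The sum-to-zero constraint gives $\theta_{j\kappa_j}\le-e^{-\sigma m_j'}/(K-1)$.

Put $v_{ij}=W_{ij}-m_j'$. Let $\alpha(i)$ maximize $v_{ij}$ among the columns with $\kappa_j\ne y_i$. Such a column exists because the margin is positive. If $\kappa_j=y_i$, then

$$
0<Z_i^\top\theta_{y_i}\le p\,e^{\sigma v_{i,\alpha(i)}}-\frac{e^{\sigma v_{ij}}}{K-1},
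$$

so $v_{ij}\le v_{i,\alpha(i)}+\eta$. Thus $\alpha$ is $\eta$-valid, contradicting Lemma A2.

These three steps, with Lemmas 1 and A5, prove (3). Finally, $\mathrm{Var}(\tau_j)\le2K^2$, so

$$
\frac{\mathrm{Var}(S)}{(\mathbb ES)^2}\le\frac{2}{(p+1)H_{K-1}^2}\to0 .
$$

The error in (3) tends to zero for $N\le2\,\mathbb ES$. Chebyshev's inequality and monotonicity in $N$ give (4). □

### Appendix A.5. Proof of Proposition 1

**Proof.** By the centerpoint theorem [25], there is a point $c$ such that every halfspace containing $c$ has probability at least $1/(p+1)$. Since $H_{K-1}\sim\log K$, it suffices to consider Poisson classes of mean size $n=(1+\epsilon)(p+1)\log K$.

Suppose that a class has at least $p$ points and that its hull misses $c$. Almost surely, some hyperplane through $c$ and $p-1$ of its points then has an empty open side. Counting these hyperplanes in expectation gives

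$$
\Pr{}^\circ(c\notin\mathcal H_k)\le\Pr\{\mathrm{Poi}(n)<p\}+\frac{2n^{p-1}}{(p-1)!}e^{-n/(p+1)}\le(p+2)\Big(\frac{en}{p}\Big)^pK^{-1-\epsilon}.
$$

The right side is $K^{-1-\epsilon+o(1)}$. A union bound over the classes completes the proof. □

### Appendix A.6. Proof of Theorem 4

We use Gordon's inequality [26] in the following form. Let $A_{xz}$ and $B_{xz}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EB_{xz}B_{x'z'}\ge\mathbb EA_{xz}A_{x'z'}$, with equality when $x=x'$. Then, for continuous deterministic $c$, the variable $\min_x\max_z(B+c)$ stochastically dominates $\min_x\max_z(A+c)$. Applying it in both orders is the standard device of [27].

**Proof.** Let $N/p\to\gamma\in(0,\infty)$. Condition on the class sizes $n_k$, for which we may assume $n_k/p\to\gamma\pi_k$. Write $b_k=(w_k,\tilde b_k)$ and $t_k=a_k+w_k^\top\mu_k$. With independent standard Gaussian matrices $G_k$ and vectors $g_k,h_k$, define

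$$
\Phi=\sum_k\lambda_k^\top(G_kb_k+t_k\mathbf 1),\qquad
\Psi=\sum_k\Big\{\|\lambda_k\|_2\,h_k^\top b_k+\lambda_k^\top(\|b_k\|_2\,g_k+t_k\mathbf 1)\Big\}.
$$

Here $\Phi$ is the $\lambda$-weighted sum of the margins.

Add $\sum_k\zeta_k\|\lambda_k\|_2\|b_k\|_2$ to $\Phi$, with independent standard normal $\zeta_k$. The resulting covariance exceeds that of $\Psi$ by

$$
\sum_k\big(\|\lambda_k\|_2\|\lambda_k'\|_2-\lambda_k^\top\lambda_k'\big)\big(\|b_k\|_2\|b_k'\|_2-b_k^\top b_k'\big)\ge0 .
$$

This vanishes if $\lambda=\lambda'$ or $b=b'$, and the added term is $O_P(1)$ on bounded sets. Consequently, if a min–max of $\pm\Psi$ over such sets exceeds $c\sqrt p$ with probability tending to one, then the corresponding min–max of $\pm\Phi$ is positive with probability tending to one.

Let $o_1,\dots,o_K$ be the Gram–Schmidt orthonormalization of the last $p-s$ coordinates of $h_1,\dots,h_K$. Put $u_{kl}=o_l^\top\tilde b_k$. Uniformly over bounded $\vartheta$, the law of large numbers gives

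$$
\frac{h_k^\top b_k}{\sqrt p}=u_{kk}+o_P(1),\qquad
\frac{\|(-\|b_k\|_2g_k-t_k\mathbf 1)_+\|_2}{\sqrt p}=\sqrt{\gamma\pi_k}\,\psi(\|b_k\|_2,t_k)+o_P(1).\tag{A5}
$$

The function $\psi$ is convex and positively homogeneous. It is nondecreasing in $r\ge0$ and nonincreasing in $t$, and it vanishes only when $r=0$ and $t\ge0$. The last fact and compactness show that $\gamma^*<\infty$.

*Suppose that $\gamma<\gamma^*$.* Take a nonzero solution of (5) for a larger value of $\gamma$. At $\gamma$, its inequalities are strict except for classes with $w_k=u_k=0$ and $a_k\ge0$. Not every class is of this kind, since the family is nonzero and sums to zero.

For each exceptional class, add $\epsilon$ to $a_k$ and $\epsilon^2$ to $u_{kk}$, and compensate in a class with strict inequality. Since $\psi(\epsilon^2,\epsilon)=o(\epsilon^2)$, all inequalities become strict for small $\epsilon$.

Substitute $\tilde b_k=\sum_lu_{kl}o_l$ into $\Psi$. By (A5), with probability tending to one, $\Psi\ge c\sqrt p$ for every $\lambda\ge0$ with $\sum_k\|\lambda_k\|_2=1$. Apply the comparison to $\min_\lambda\max_\vartheta$, with $\vartheta$ in a fixed ball of $\mathscr C$. It excludes $\sum_i\lambda_iV_i=0$ for all nonzero $\lambda\ge0$. Hence $\Pr(\mathcal E_N)\to0$.

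*Suppose that $\gamma>\gamma^*$.* Minimize over the unit sphere of $\mathscr C$, and maximize $-\Psi$ over $\lambda_k\ge0$ with $\|\lambda_k\|_2\le1$. For each class, take either $\lambda_k=0$ or the unit vector along the positive part in (A5). If that positive part is zero, use the first coordinate vector instead, at a cost of $O_P(1)$. Uniformly in $\vartheta$,

$$
\frac{\max_\lambda(-\Psi)}{\sqrt p}\ge\sum_k\Big\{\sqrt{\gamma\pi_k}\,\psi\Big(\sqrt{\|w_k\|_2^2+\|u_k\|_2^2+z_k^2},\,t_k\Big)-u_{kk}\Big\}_+-o_P(1),
$$

where $z_k$ is the norm of the part of $\tilde b_k$ orthogonal to $o_1,\dots,o_K$.

If the sum vanished, $(a,w,u)$ would satisfy (5) and hence be zero, which would force $z=0$. The sum therefore has a positive minimum on the compact, finite-dimensional set of unit vectors $(a,w,u,z)$ with $z\ge0$ and $(a,w,u)$ summing to zero over $k$. By the comparison, every nonzero $\vartheta$ has a negative margin with probability tending to one. Hence $\Pr(\mathcal E_N)\to1$.

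*Proof of (6).* For a nonzero solution of (5), put $U=\sum_k\|u_k\|_2$ and $T=\sum_k\|w_k\|_2$. These are not both zero. The sum-to-zero constraint gives

$$
\sum_ku_{kk}=\sum_ku_k^\top(e_k-K^{-1}\mathbf 1_K)\le\sqrt{\frac{K-1}{K}}\,U,\qquad\sum_kt_k\le RT .
$$

Summing (5) and using the properties of $\psi$ yields

$$
\sqrt{K-1}\,U\ge\sqrt\gamma\,\psi\big(\sqrt{U^2+T^2},RT\big).
$$

With $\rho=T/\sqrt{U^2+T^2}$, this is the upper bound in (6). Equality is attained at a maximizing $\rho$ by

$$
a_k=0,\qquad w_k=\frac{\rho\mu_k}{R},\qquad u_k=\sqrt{\frac{(1-\rho^2)K}{K-1}}\,(e_k-K^{-1}\mathbf 1_K),
$$

taking $\rho=0$ and $w_k=0$ when $R=0$. □
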